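# How Many Broadcasts Does Data Collection Need in a Two-Layer Erasure Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-layer network of Yang, Kar and Grover, $N$ agents hold one bit each. They transmit to a remote sink and broadcast to one another on a fixed schedule, over links with a fixed erasure probability $\epsilon$. Broadcasting can reduce the number of transmissions to the sink from $\Theta(N\log N)$ to $\Theta(N)$. We bound the number of broadcasts that this saving requires. Let $L=\ln\frac1{1-\epsilon}$. We prove that, on every graph, a scheme with vanishing error probability and at most $(1+L/20)N$ broadcasts still needs $\Omega(N\log N)$ transmissions. Conversely, on suitable graphs with $O(N\log N)$ links, $\beta N$ broadcasts and $O(N)$ transmissions suffice if $\beta>1+\frac{L}{(1-\epsilon)\ln 2}$, or if $L\ge3$ and $\beta>20L^2$. The critical average number of broadcasts per agent is therefore $1+\Theta(\epsilon)$ as $\epsilon\to0$. As $\epsilon\to1$ it diverges, but only polylogarithmically in the reciprocal of the link capacity.

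## I. Introduction

Suppose that $N$ agents each hold an independent uniform bit, and that a remote sink must recover all the bits. Every agent has an erasure link to the sink. It can also broadcast, over independent erasure links, to its neighbors in an inter-agent graph. The sink gives no feedback.

Without broadcasts, the agents need $\Theta(N\log N)$ transmissions to the sink. Yang, Kar and Grover [1] reduced this number to $\Theta(N)$, using $\Theta(N\log\log N)$ broadcasts and $\Theta(N\log N)$ links. Their lower bound comes from the event that everything sent by some agent is erased. That event becomes negligible once each agent broadcasts a single time to a sufficiently large multiple of $\log N$ neighbors. Their bound thus leaves open whether one broadcast per agent is enough. We show that it is not, even on the complete graph and with arbitrary interactive coding. A constant fraction of additional broadcasts is necessary, and we determine its order when $\epsilon$ is bounded away from 1.

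The problem descends from Gallager's scheme [2], which collects $N$ bits with $O(N\log\log N)$ broadcasts in a complete network of binary symmetric channels. Goyal, Kindler and Saks [3] proved that order optimal. Efremenko, Kol and Saxena [4] avoided their bound by allowing an adaptive speaking order, and general graphs were treated in [5]. For erasure links, Grossman, Haeupler and Mohanty [6] let every agent learn every bit with $O(N\log^*N)$ broadcasts on the complete graph. We know of no earlier result that rules out $N$ broadcasts together with $O(N)$ transmissions in the model of [1].

From the viewpoint of source coding, one round of broadcasts creates a CEO problem [7] with erasure observations [8]. In that problem the agents cannot cooperate, and a finite sum rate leaves a positive distortion. Our lower bound shows that this obstruction survives a linear amount of cooperation. The proof uses the product structure of protocols and the information-cost method of [9]. It is close in spirit to the distributed data processing inequality of Braverman et al. [10], whose bounded-likelihood-ratio hypothesis fails for erasure channels.

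The contributions, all for fixed $\epsilon$ and predetermined schedules, are:

- an $\Omega(N\log N)$ lower bound on transmissions, valid on every graph, when the error probability vanishes and there are at most $(1+L/20)N$ broadcasts;
- a scheme with $O(N\log N)$ links and $O(N)$ transmissions whose number of additional broadcasts is within a constant factor of that bound, for $\epsilon$ bounded away from 1;
- for $\epsilon$ near 1, a scheme with the same orders of links and transmissions and only $O(L^2)$ broadcasts per agent on average, whereas letting one fixed agent learn all the bits would take about $e^L$.

## II. System Model and Problem Formulations

We use the model of [1]. Agent $i\in\{1,\dots,N\}$ holds $x_i$, and $\mathbf x$ is uniform on $\{0,1\}^N$. A *transmission* sends one bit to the sink and costs energy $E_1$. A *broadcast* sends one bit to all out-neighbors in a directed graph $\mathcal G$ and costs $E_2$. Self-loops are allowed. Each reception is erased independently with probability $\epsilon\in(0,1)$. Throughout,
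$$q=1-\epsilon,\qquad L=\ln(1/q).$$
Entropies and divergences are in nats.

### A. Schemes and the Broadcast Threshold

Schemes are *oblivious*: the speaker in each slot, and whether it broadcasts or transmits, are fixed in advance. The bit sent may be any function of the speaker's own bit, its coins and its past receptions. Let $B$ and $T$ be the total numbers of broadcasts and transmissions. Let $P_e=\Pr(\hat{\mathbf x}\ne\mathbf x)$, where $\hat{\mathbf x}$ is the sink's estimate.

Problem 1 of [1] minimizes $E_1T+E_2B$ over graphs and schemes, subject to $P_e\le p_{\rm tar}$ and a budget $D_{\max}$ on the number of links. We write $E^*$ for its value.

We define the *broadcast threshold* $\beta^*(\epsilon)$ as the infimum of all $\beta$ for which some sequence of graphs and schemes has
$$B\le\beta N,\qquad T=O(N),\qquad P_e\to0.$$

### B. Lower Bound on the Number of Broadcasts

**Theorem 1 (Lower Bound).** For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $N$. Every oblivious scheme, on any graph, with
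$$B\le(1+L/20)N\qquad\text{and}\qquad P_e\le c$$
has $T\ge cN\ln N$.

*Proof.* The complete proof is in Appendices A–C. We outline it here.

Suppose that $T=o(N\log N)$ and $P_e\to0$. The broadcast bits must then nearly determine $\mathbf x$. This leaves only about $B-N$ bits for information on which agent heard which.

Reveal to the sink every input except $x_i$, and every broadcast made by the other agents. A martingale argument shows that, for a constant fraction of the indices $i$, two things hold together with constant probability. The bit $x_i$ remains uncertain, and each other agent may plausibly have missed all the broadcasts of $i$.

Transmissions are not heard by the agents, so they cannot be coordinated to cover these indices. Each such index stays uncertain with probability $N^{-o(1)}$. A sampling argument handles the dependence between indices and turns this into a block error. ∎

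**Remark 1.** Theorem 1 also holds if the sink overhears the broadcasts through its erasure links. Overhearing can be simulated with $B=O(N)$ additional transmissions.

## III. Main Technique: Claiming Groups

The graph code of [1] makes a prescribed agent learn a prescribed set of bits, and pays for this by repetition. Our scheme assigns a group of bits to an agent after the erasures have occurred. The first listener that happened to hear the whole group claims it and forwards it to the sink. The additional broadcasts serve only to keep other listeners from forwarding the same group.

For $\epsilon$ near 1, delivering the claims reliably is expensive. We then add relays that cover almost all groups and announce their choices without coding. Listeners claim only the groups that the relays failed to cover. A second stage that repairs failed groups is also used in [6]. Here, a failure is discovered only by a listener that, by chance, received every announcement about that group.

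### A. In-network Computing Scheme

Fix integers $g\ge1$ and $R\ge0$, and a real $\gamma>0$. Put
$$\ell=\lceil\log_2(g+1)\rceil,\qquad m=g+R\ell,\qquad \sigma=q^m,\qquad K=\Big\lceil\frac{(1+\gamma)\ln N}{\sigma}\Big\rceil .$$
Divide the agents into $n=\lceil N/g\rceil$ groups of size $g$. If necessary, one agent simulates dummy members of the last group.

Designate $R$ agents as *relays* and $K$ other agents as *hubs*. Link every agent to every relay and every hub. This uses $(R+K)N=O(N\log N)$ links.

1. Every agent broadcasts its bit once.
2. For each group, each relay *names* the first member whose bit it received, or reports that there is none. It broadcasts this choice as $\ell$ uncoded bits. A group is *open* if some member is named by no relay. When $R=0$, every group is open.
3. A hub *sees* a group if it received all $m$ broadcasts about that group in steps 1 and 2. It then knows the bits of the group and whether the group is open. For $j=1,\dots,K$, hub $j$ forms the list $S_j$ of open groups that it sees and that are not in $S_1\cup\dots\cup S_{j-1}$. It broadcasts $S_j$ using an erasure code.
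4. Using erasure codes, each relay transmits its choices and the named bits to the sink. Each hub transmits its list and the bits of the listed groups.

The message lengths are fixed in Section IV-B. A hub that fails to decode an earlier list, or whose own list is too long, sends arbitrary strings of the prescribed lengths. The scheme is therefore oblivious.

## IV. Analysis of the Cost and the Error Probability

Define
$$\bar\beta(\epsilon)=\begin{cases}1+\dfrac{L}{q\ln2},&L<3,\\[2mm] \min\Big\{1+\dfrac{L}{q\ln2},\ 20L^2\Big\},&L\ge3.\end{cases}$$

**Theorem 2 (Upper Bound).** Fix $\epsilon\in(0,1)$, $\gamma>0$ and $\beta>\bar\beta(\epsilon)$. For all large $N$ there are a graph with $O(N\log N)$ links and an oblivious scheme on it with
$$B\le\beta N,\qquad T=O(N),\qquad P_e\le2N^{-\gamma}.$$
The implied constants depend on $\epsilon$, $\beta$ and $\gamma$.

*Proof.* See Section IV-B. ∎

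The two theorems bound the leading constant of the optimal energy when broadcasts dominate the cost but are still worth making.

**Corollary 1.** Fix $\epsilon$, $\gamma>0$ and $\beta>\bar\beta(\epsilon)$. Suppose that $p_{\rm tar}=N^{-\gamma}$, that $E_2/E_1\to\infty$ and that $E_2/E_1=o(\log N)$. Then, for large $N$,
$$(1+L/20)NE_2\le E^*\le\beta NE_2 .$$
The lower bound holds for every $D_{\max}$. The upper bound holds when $D_{\max}\ge CN\ln N$, for a constant $C=C(\epsilon,\beta,\gamma)$.

*Proof.* By Theorem 1, a feasible scheme either has $B>(1+L/20)N$, or spends at least $cE_1N\ln N$. The latter quantity exceeds any constant multiple of $NE_2$. For the upper bound, apply Theorem 2 with exponent $\gamma+1$ and some $\beta'\in(\bar\beta,\beta)$. The transmissions cost $O(NE_1)=o(NE_2)$. ∎

**Remark 2.** As in [1], only total energy and total links are constrained. Our scheme concentrates its additional work on $O(\log N)$ agents, each of in-degree $N$. The constant in its link count contains the factor $q^{-m}$, which is very large for $\epsilon$ near 1. The scheme shows what is possible in the model and is not meant as a practical design.

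### A. Gap Between the Upper and the Lower Bounds

Theorems 1 and 2 give
$$\frac L{20}\le\beta^*(\epsilon)-1\le\frac{L}{(1-\epsilon)\ln2}.$$
Hence $\beta^*(\epsilon)-1=\Theta(\epsilon)$ for $\epsilon$ bounded away from 1. Below the lower bound, the naive repetition scheme is order-optimal in transmissions.

For $L\ge3$ we also have
$$1+L/20\le\beta^*(\epsilon)\le20L^2 .$$
Each agent receives at most $qB$ unerased bits on average. By Fano's inequality, a scheme in which a fixed agent learns $\mathbf x$ needs $B\ge(1-o(1))e^LN$. In our scheme each agent receives $O(qL^2)N$ bits on average, a vanishing fraction of $N$ as $\epsilon\to1$.

We do not determine $\beta^*$ exactly, and a factor of order $L$ separates the bounds as $\epsilon\to1$. We also do not prove that the optimal $T$ drops from order $N\log N$ to order $N$ at a single value of $\beta$.

### B. An Upper Bound on the Cost and the Error Probability

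**Lemma 1.** Suppose that each group is open with probability at most $\delta\in(0,1]$. Then the scheme of Section III-A can be implemented with $T=O(N)$, $P_e\le2N^{-\gamma}$ for large $N$, and
$$\frac BN\le\frac1g\Big(m+\frac\delta q\log_2\frac{e^2}{\delta\sigma}\Big)+o(1).\tag{1}$$

*Proof.* If no decoding failure or overflow occurs, $S_j$ is the set of open groups whose first seeing hub is $j$. Each group belongs to this set independently, with probability at most
$$p_j=\delta\sigma(1-\sigma)^{j-1}.$$
Allow a list size of at most $np_j+n^{2/3}$. By Hoeffding's inequality, this size is exceeded with probability at most $\exp(-2n^{1/3})$.

Let $\psi(u)=u\log_2(e/u)$, which is increasing and subadditive on $[0,1]$. An $n$-element set has at most $2^{n\psi(u)}$ subsets of size at most $un$. Thus $S_j$ can be described with $n\psi(p_j)+O(N^{2/3}\log N)$ bits. The geometric distribution with parameter $\sigma$ has entropy at most $\log_2(e/\sigma)$ bits, so
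$$\sum_j\psi(p_j)\le\delta\log_2\frac e\delta+\delta\log_2\frac e\sigma .$$

Encode a message of $k=O(N)$ bits by a random linear code of length $\lceil(k+2N^{2/3})/q\rceil$. Except with probability $\exp(-\Omega(N^{1/3}))$, a given receiver obtains at least $k+N^{2/3}$ equations and these have full rank. Failure depends only on the code and the erasure pattern, so some fixed code achieves this bound for all messages.

Steps 1 and 2 use $nm$ broadcasts. Adding the $K=O(\log N)$ coded lists gives (1). Step 4 sends the lists, at most $g(n+Kn^{2/3})$ bits of listed groups, and $Rn(\ell+1)$ bits from the relays. Hence $T=O(N)$.

There are $O(\log^2N)$ possible decoding failures and overflows, and their total probability is $o(N^{-\gamma})$. Some group is seen by no hub with probability at most $n(1-\sigma)^K\le N^{-\gamma}$. Outside these events, the hubs deliver every open group and the relays deliver every other group. ∎

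*Proof of Theorem 2.* First take $R=0$ and $\delta=1$. Then $m=g$, and (1) becomes
$$\frac BN\le1+\frac{L}{q\ln2}+\frac{2}{gq\ln2}+o(1).$$
A large constant $g$ gives the first bound.

Now let $L\ge3$, and take $g=\lfloor1/q\rfloor$ and $R=\lceil3eL/q\rceil$. A given relay names a given agent with probability at least $q(1-q)^{g-1}\ge q/e$. A group is therefore open with probability at most $ge^{-Rq/e}\le q^2$. With $\delta=q^2$, inequality (1) becomes
$$\frac BN\le\frac mg\Big(1+\frac{qL}{\ln2}\Big)+\frac{q(2+2L)}{g\ln2}+o(1).$$
Since $L\ge3$, we have $g\ge0.95/q$, $R\le8.2L/q$ and $\ell\le1.8L$. These give $m/g\le16L^2$. Also $qL/\ln2\le0.22$, and the second term is at most $0.03$. Hence $B/N\le20L^2$ for large $N$. ∎

## V. Conclusions

For oblivious schemes in the two-layer erasure network, the $\log N$ saving in transmissions found in [1] is available with a constant average number of broadcasts per agent. That constant is strictly greater than one, however many links are available. It is $1+\Theta(\epsilon)$ for small $\epsilon$, and it lies between orders $L$ and $L^2$ for $\epsilon$ near 1. Its exact value and the sharpness of the transition remain open.

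## Appendix A: Proof of Theorem 1

Suppose that the theorem fails for some $\epsilon$. Then there is a sequence of schemes with $N\to\infty$ and
$$B\le(1+L/20)N,\qquad T=o(N\ln N),\qquad P_e\to0.\tag{2}$$
We derive a contradiction.

We may take the graph to be complete, since agents can ignore receptions. By averaging, we may fix all coins and all erasures on self-loops. No agent hears a transmission, so we may also place all transmissions after all broadcasts.

We use the following notation.

- Agent $i$ makes $b_i$ broadcasts and $t_i$ transmissions.
- $\Pi\in\{0,1\}^B$ is the string of broadcast bits before erasures, $\Pi^s$ is its prefix of length $s$, and $\omega=(\mathbf x,\Pi)$.
- $Z_v$ is the pattern of erasures at agent $v$, and $\zeta_v$ is the pattern of erasures on its link to the sink.
- $M_v$ is the string that $v$ transmits, before erasures. It is a function of $(\omega,Z_v)$. Write $M=(M_v)_v$ and $Z=(Z_v)_v$.
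- $U_i$ is the event that all transmissions of $i$ are erased.
- For $b_i\ge1$ and $v\ne i$, $F_{vi}$ is the event that all broadcasts of $i$ are erased at $v$. Its probability is $a_i=\epsilon^{b_i}$. Put $L_i=\ln\frac1{1-a_i}$.

A prescribed value of $\Pi^s$ occurs exactly when each agent produces its prescribed bits in response to the prescribed bits of the others. This is an intersection of one condition on each pair $(x_v,Z_v)$. We obtain the standard product property.

**(P)** Given $\Pi^s$, the triples $(x_v,Z_v,\zeta_v)$ are independent. They remain independent after further conditioning on events that each concern a single triple. In particular, they remain independent given $\mathbf x$.

### A. The Information Budget

Let $\phi(r)=r\ln r-r+1$. This function is nonnegative and convex, and it decreases on $[0,1]$. We will use $\phi(1/3)>3/10$ and $\phi(1/10)>2/3$.

**Lemma 2.** Let $F$ be an event of probability $a\in(0,1)$, and let $Y$ be a finite random variable. Then
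$$I(1_F;Y)\ge\ln\frac1{1-a}\cdot\mathbb E\,\phi\Big(\frac{\Pr(F\mid Y)}a\Big)=\ln\frac1{1-a}\cdot D(P_{Y|F}\|P_Y).$$

*Proof.* The equality is Bayes' rule. The left side equals $\mathbb E\,d(\Pr(F\mid Y)\|a)$, where $d$ is the binary divergence. It suffices to show that $d(u\|a)\ge\phi(u/a)\ln\frac1{1-a}$ for all $u\in[0,1]$. We have
$$d(u\|a)=\int_a^u\frac{u-w}{w(1-w)}\,dw,\qquad a\,\phi(u/a)=\int_a^u\frac{u-w}{w}\,dw.$$
If $u\ge a$, then $d(u\|a)\ge\frac a{1-a}\phi(u/a)$, and $\frac a{1-a}\ge\ln\frac1{1-a}$.

If $u<a$, then $d(u\|a)$ is the integral over $[0,a]$ of the product of the nondecreasing functions $(1-u/w)_+$ and $1/(1-w)$. Chebyshev's integral inequality bounds it below by $\frac1a\cdot a\phi(u/a)\cdot\ln\frac1{1-a}$. ∎

For a finite random variable $W$ and an agent with $b_i\ge1$, define
$$\kappa_i(W)=\sum_{v\ne i}\mathbb E\,\phi\Big(\frac{\Pr(F_{vi}\mid\omega,W)}{a_i}\Big),\qquad J_i(W)=\sum_{v\ne i}I(1_{F_{vi}};\omega,W).$$
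Write $\kappa_i$ when $W$ is constant. By Jensen's inequality, revealing more in $W$ can only increase $\kappa_i(W)$.

The events $F_{vi}$ are independent and are determined by $Z$, which is independent of $\mathbf x$. Together with Lemma 2, this gives
$$\sum_{i:b_i\ge1}L_i\kappa_i(W)\le\sum_{i:b_i\ge1}J_i(W)\le I(Z;\Pi,W\mid\mathbf x)\le H(\Pi\mid\mathbf x)+H(W).\tag{3}$$

**Lemma 3.** Under (2), $H(\mathbf x\mid\Pi)=o(N)$.

*Proof.* Suppose that $H(\mathbf x\mid\Pi)\ge2\eta N$ along a subsequence, for some $\eta>0$. Let $u_i=\min_\xi\Pr(x_i=\xi\mid\Pi)$. By (P), $H(\mathbf x\mid\Pi)=\mathbb E\sum_ih(u_i)$, where the binary entropy satisfies $h(u)\le\min\{1,2\sqrt u\}$. Hence $\sum_i\sqrt{u_i}\ge\eta N/2$ with probability at least $\eta$. Fix such a value of $\Pi$.

At most $\eta N/4$ agents have $t_i>t:=4T/(\eta N)$. By Cauchy–Schwarz, the sum of $u_i$ over the remaining agents is at least $\eta^2N/16$.

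Give the sink $\Pi$, and also $(x_v,Z_v)$ for every $v$ for which $U_v$ fails. By (P), the other input bits remain independent, with unchanged posteriors. The success probability given $\Pi$ is therefore at most
$$\prod_i(1-\epsilon^{t_i}u_i)\le\exp(-\epsilon^t\eta^2N/16).$$
This tends to zero because $t=o(\ln N)$. Thus $P_e\ge\eta-o(1)$, contradicting (2). ∎

An agent with $b_i=0$ has $x_i$ independent of $\Pi$. By Lemma 3 and (P), there are only $o(N)$ such agents. Lemma 3 also gives
$$H(\Pi\mid\mathbf x)=H(\Pi)-H(\mathbf x)+H(\mathbf x\mid\Pi)\le\frac{\ln2}{20}LN+o(N).\tag{4}$$

### B. Ambiguous and Confusable Agents

Let $Y_i$ consist of all inputs except $x_i$, the pattern $Z_i$, and all bits broadcast by agents other than $i$. The pairs $(Y_i,x_i)$ and $(\omega,Z_i)$ determine each other.

For $b_i\ge1$, call $Y_i$ *ambiguous* if, for both $\xi\in\{0,1\}$ and every $v\ne i$,
$$\Pr(x_i=\xi\mid Y_i)\ge10^{-3},\qquad\Pr(F_{vi}\mid Y_i,x_i=\xi)\ge a_i/3 .$$

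**Lemma 4.** If $b_i\ge1$, then $\Pr(Y_i\text{ is ambiguous})\ge0.996-\frac{76}3\kappa_i$.

*Proof.* See Appendix B. ∎

We record a consequence of (P). Let $Y_i^s$ be defined like $Y_i$, using only the first $s$ slots.

**(D)** Given $Y_i^s$, $x_i=\xi$ and $F_{vi}$, the law of agent $v$'s view after slot $s$ is the same for $\xi=0$ and $\xi=1$, provided that both conditioning events have positive probability.

Indeed, the conditional law of $Z_v$ is its prior law, conditioned on $F_{vi}$ and on $v$ producing its prescribed bits. On $F_{vi}$, neither this last condition nor the view of $v$ involves a bit broadcast by $i$.

For ambiguous $Y_i$, let $\mu_v^\xi$ be the law of $M_v$ given $Y_i$ and $x_i=\xi$. Let $\nu_v$ be its law given also $F_{vi}$. By (D), $\nu_v$ does not depend on $\xi$. Put
$$\Delta_i=\sum_{v\ne i}\big(D(\nu_v\|\mu_v^0)+D(\nu_v\|\mu_v^1)\big).$$

Fix an integer $b=b(\epsilon)$ with $\ln\frac1{1-\epsilon^b}\le L/1000$, and put $\theta=\epsilon^b/3$. Call agent $i$ *light* if $1\le b_i\le b$. By (2), we can choose sequences $\tau'$ and $\tau$ with
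$$1+(B+T)/N=o(\tau'),\qquad\tau'=o(\tau),\qquad\tau=o(\ln N).$$
For light $i$, we make three definitions.

- $G_i$ is the event that $Y_i$ is ambiguous and $\Delta_i\le\tau$. It is determined by $(\omega,Z_i)$.
- Agent $v\ne i$ *exposes* $i$ if $F_{vi}$ fails and $\Pr(F_{vi}\mid\omega,M_v)<\theta$. This is determined by $(\omega,Z_v)$.
- $C_i$ is the event that $G_i$ and $U_i$ hold and no agent exposes $i$. In this case we call $i$ *confusable*.

For agents that are not light, $G_i$ and $C_i$ are empty.

**Lemma 5.** For every light $i$,
$$\Pr(Y_i\text{ is ambiguous and }\Delta_i>\tau)\le\frac{1000\,J_i(M)}{\theta\tau},\qquad\sum_{v\ne i}\Pr(v\text{ exposes }i)\le\frac{2J_i(M)}\theta.\tag{5}$$
Moreover,
$$\sum_i\Pr(C_i,\ \hat{\mathbf x}=\mathbf x)\le\big(1000\,Ne^{8\tau/\theta^2}\big)^{1/2}=N^{1/2+o(1)}.\tag{6}$$

*Proof.* See Appendix C. ∎

### C. Finding a Confusable Agent

By (6), a small random sample of agents is unlikely to contain a confusable one. We contradict this by testing the sampled agents in turn and charging the test results to the budget (3). Revealing a few random observations to control dependence is in the spirit of [12].

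Draw $k=\lceil N^{1/4}\rceil$ independent uniform indices $i_1,\dots,i_k$. Let $W_j$ consist of $i_j$ and one of the following verdicts:

- "fail", if $G_{i_j}\cap U_{i_j}$ does not hold;
- otherwise, the smallest $v$ that exposes $i_j$, if there is one;
- otherwise, "hit".

A hit means that $C_{i_j}$ holds. The record $W=(W_1,\dots,W_k)$ has entropy $O(k\ln N)=o(N)$. By (6),
$$\Pr(\text{some hit})\le P_e+\frac kN\,N^{1/2+o(1)}=o(1).\tag{7}$$

*Step 1: many agents use little of the budget.* The function $f(u)=-\ln(1-\epsilon^u)$ is convex, with $f(1)=L$ and $f'(1)=-\epsilon\ln(1/\epsilon)/(1-\epsilon)\ge-1$. Hence $L_i\ge L+1-b_i$ whenever $b_i\ge1$. Since only $o(N)$ agents have $b_i=0$,
$$\sum_{i:b_i\ge1}L_i\ge0.95\,LN-o(N).$$

By (3) and (4), agents with $\kappa_i(W)>1/27$ contribute at most $\frac{27\ln2}{20}LN+o(N)\le0.936\,LN+o(N)$ to this sum. Agents with $b_i>b$ contribute at most $0.001\,LN$. Every term is at most $L$. So at least $(0.013-o(1))N$ light agents have $\kappa_i(W)\le1/27$.

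By (3), $\sum_iJ_i(M)\le B+T$. Hence only $o(N)$ agents have $J_i(M)>\tau'$ or $t_i>\tau'$. For large $N$, there is therefore a set $\mathcal I$ of at least $N/100$ light agents such that
$$\kappa_i(W)\le1/27,\qquad J_i(M)\le\tau',\qquad t_i\le\tau'\qquad(i\in\mathcal I).$$

*Step 2: each test can succeed.* Let $\mathcal H_j=(\omega,W_1,\dots,W_{j-1})$. For $i\in\mathcal I$, put $e_{vi}=\Pr(v\text{ exposes }i\mid\mathcal H_j)$. Let $\Gamma_{ij}$ be the event, determined by $\mathcal H_j$, that

1. $\Pr(F_{vi}\mid\mathcal H_j)\ge a_i/10$ for all $v\ne i$;
2. $\sum_{v\ne i}e_{vi}\le\tau$;
3. $i\notin\{i_1,\dots,i_{j-1}\}$.

By Markov's inequality, the first condition fails with probability at most $\kappa_i(W)/\phi(1/10)\le\frac32\kappa_i(W)$. By (5), the second fails with probability $O(\tau'/\tau)$. The third fails with probability at most $k/N$. Combining these bounds with Lemma 4 and (5), we get, uniformly in $i\in\mathcal I$ and $j\le k$,
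$$\Pr(G_i\cap\Gamma_{ij})\ge0.996-\frac1{27}\Big(\frac{76}3+\frac32\Big)-o(1)\ge\frac1{500}.\tag{8}$$

Given $\omega$ and the sampled indices, each verdict is an intersection of events that concern single agents. By (P), the pairs $(Z_v,\zeta_v)$ are thus independent given $\mathcal H_j$. If $i$ has not yet been sampled, no verdict involves $\zeta_i$, so $\zeta_i$ keeps its prior law and is independent of $Z_i$. Therefore, on $\Gamma_{ij}$,
$$\Pr(C_i\mid\mathcal H_j)=\Pr(G_i\mid\mathcal H_j)\,\epsilon^{t_i}\prod_{v\ne i}(1-e_{vi}).$$

Exposure requires $F_{vi}$ to fail, so on $\Gamma_{ij}$ we have $1-e_{vi}\ge\epsilon^b/10$. The inequality $\ln(1-u)\ge-u/(1-u)$ now gives
$$\Pr(C_i\mid\mathcal H_j)\ge\rho\Pr(G_i\mid\mathcal H_j)\ \text{ on }\Gamma_{ij},\qquad\rho:=\epsilon^{\tau'}e^{-10\tau/\epsilon^b}=N^{-o(1)}.\tag{9}$$

*Step 3: the contradiction.* The index $i_j$ is independent of $\mathcal H_j$ and of the execution of the scheme. Whether an earlier hit occurred is determined by $\mathcal H_j$. By (7), (8) and (9),
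$$\Pr(\text{first hit at }j)\ge\frac\rho N\sum_{i\in\mathcal I}\Pr\big(G_i\cap\Gamma_{ij}\cap\{\text{no hit before }j\}\big)\ge\frac\rho{100}\Big(\frac1{500}-o(1)\Big).$$
These $k$ events are disjoint, so $k\rho=O(1)$. But $k\rho=N^{1/4-o(1)}$. This contradiction proves Theorem 1. ∎

## Appendix B: Proof of Lemma 4

Fix $i$, and define
$$\pi_s(\xi)=\Pr(x_i=\xi\mid Y_i^s),\qquad V_s=\pi_s(0)\pi_s(1),\qquad r_{v,s}^\xi=\frac{\Pr(F_{vi}\mid Y_i^s,x_i=\xi)}{a_i}.$$
The last quantity is defined when $\pi_s(\xi)>0$. Write $r_{v,s}=r_{v,s}^{x_i}$.

For each $v\neq i$, the sequence $r_{v,s}$ is a martingale in the filtration generated by $(Y_i^s,x_i)$, and it starts at 1. By (P), conditioning on $Z_i$ does not affect it. Hence
$$\sum_{v\ne i}\mathbb E\,\phi(r_{v,B})=\kappa_i.\tag{10}$$

Let $A_s$ be the event that, at every time $s'\le s$, we have $V_{s'}>0$ and $r_{v,s'}^\xi\ge1/3$ for all $v\ne i$ and both $\xi$. This event is determined by $Y_i^s$, and $A_0$ always holds. Since $\pi_s(1)$ is a martingale in the filtration generated by $Y_i^s$, and $V_0=1/4$, telescoping gives
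$$\frac14-\mathbb E[V_B1_{A_B}]=\sum_{s=1}^B\mathbb E\big[1_{A_{s-1}}(\pi_s(1)-\pi_{s-1}(1))^2\big]+\sum_{s=1}^B\mathbb E\big[V_s1_{A_{s-1}\setminus A_s}\big].\tag{11}$$

*The first sum.* A slot in which $i$ speaks contributes nothing. Suppose that $v\ne i$ speaks in slot $s$. Condition on a value of $Y_i^{s-1}$ in $A_{s-1}$, and write $\pi=\pi_{s-1}$.

Let $\mu^\xi$ be the law of the next bit given $x_i=\xi$. Let $\nu$ be its law given also $F_{vi}$, which by (D) does not depend on $\xi$. If the bit equals $z$, then $r_{v,s}^\xi=r_{v,s-1}^\xi\,\nu(z)/\mu^\xi(z)$. The conditional expected increase of $\phi(r_{v,\cdot})$ is therefore
$$\sum_\xi\pi(\xi)\,r_{v,s-1}^\xi D(\nu\|\mu^\xi)\ge\frac13\sum_\xi\pi(\xi)D(\nu\|\mu^\xi).$$

Let $\bar\mu=\sum_\xi\pi(\xi)\mu^\xi$, and let $\pi^z$ be the posterior of $x_i$ after the bit $z$. The weighted geometric mean of $\mu^0$ and $\mu^1$ is
$$\tilde\mu(z):=\prod_\xi\mu^\xi(z)^{\pi(\xi)}=\bar\mu(z)\,e^{-D(\pi\|\pi^z)}.$$
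Using $\ln u\ge1-1/u$, we obtain
$$\sum_\xi\pi(\xi)D(\nu\|\mu^\xi)=\sum_z\nu(z)\ln\frac{\nu(z)}{\tilde\mu(z)}\ge\sum_z\bar\mu(z)\big(1-e^{-D(\pi\|\pi^z)}\big)\ge\sum_z\bar\mu(z)\big(\pi^z(1)-\pi(1)\big)^2.$$
The last step is the Bretagnolle–Huber inequality [11], which states that $\mathrm{TV}(P,Q)^2\le1-e^{-D(P\|Q)}$.

Each $\phi(r_{v,s})$ is a submartingale starting at zero, so all other conditional expected increments are nonnegative. By (10), the first sum in (11) is at most $3\kappa_i$.

*The second sum.* On $A_{s-1}\setminus A_s$, either $V_s=0$, or $r_{v,s}^\xi<1/3$ for some $v$ and $\xi$. In the latter case,
$$V_s\le\pi_s(\xi)\le\Pr\big(\min_vr_{v,s}<1/3\ \big|\ Y_i^s\big).$$
The events $A_{s-1}\setminus A_s$ are disjoint. The second sum is thus at most the probability that $r_{v,s}<1/3$ for some $v$ and $s$. By Doob's maximal inequality, a union bound and (10), this probability is at most $\kappa_i/\phi(1/3)\le\frac{10}3\kappa_i$.

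We conclude that $\mathbb E[V_B1_{A_B}]\ge\frac14-\frac{19}3\kappa_i$. If $A_B$ holds and $Y_i$ is not ambiguous, then $V_B<10^{-3}$. Since $V_B\le1/4$ always,
$$\tfrac14\Pr(Y_i\text{ is ambiguous})+10^{-3}\ge\tfrac14-\tfrac{19}3\kappa_i .$$
This proves the lemma. ∎

## Appendix C: Proof of Lemma 5

*Proof of (5).* Condition on an ambiguous value of $Y_i$ and on $x_i=\xi$. The event $F_{vi}$ then has probability at least $\theta$. By Lemma 2, the mutual information between $1_{F_{vi}}$ and $M_v$ under this conditioning is at least $\theta D(\nu_v\|\mu_v^\xi)$. If $F_{vi}$ has conditional probability one, both quantities are zero.

Both values of $\xi$ have posterior probability at least $10^{-3}$. Hence
$$\mathbb E\big[\Delta_i1_{\{Y_i\text{ ambiguous}\}}\big]\le\frac{1000}\theta\sum_{v\ne i}I(1_{F_{vi}};M_v\mid\omega,Z_i)\le\frac{1000}\theta J_i(M),$$
where (P) lets us drop the conditioning on $Z_i$. Markov's inequality gives the first bound.

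By (P), $\Pr(F_{vi}\mid\omega,M_v)=\Pr(F_{vi}\mid\omega,M)$. Exposure makes this probability smaller than $\theta\le a_i/3$. Since $L_i\ge a_i\ge3\theta$,
$$\sum_{v\ne i}\Pr(v\text{ exposes }i)\le\frac{\kappa_i(M)}{\phi(1/3)}\le\frac{10J_i(M)}{3L_i}\le\frac{2J_i(M)}\theta .$$

*Proof of (6).* Let $P_i$ be the posterior law of $x_i$ given $Y_i$ and $(M_v)_{v\ne i}$, and put
$$\Lambda_i=P_i(1-x_i)/P_i(x_i).$$
Further conditioning on the patterns $(\zeta_v)_v$ does not change this posterior. On $U_i$, these data determine $\hat{\mathbf x}$ and every input except $x_i$. Consequently,
$$\mathbb E\big[1_{U_i}1_{\{\hat{\mathbf x}=\mathbf x\}}\Lambda_i\big]\le\Pr(\hat{\mathbf x}\text{ and }\mathbf x\text{ differ exactly in coordinate }i).$$
The events on the right are disjoint, so
$$\sum_i\mathbb E\big[1_{C_i}1_{\{\hat{\mathbf x}=\mathbf x\}}\Lambda_i\big]\le1.\tag{12}$$

We next bound $\mathbb E[1_{C_i}/\Lambda_i]$. Condition on a value of $Y_i$ in $G_i$ and on $x_i=\xi$. By (P), the patterns $Z_v$ with $v\ne i$ are independent, and so
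$$\frac1{\Lambda_i}\le1000\prod_{v\ne i}\frac{\mu_v^\xi(M_v)}{\mu_v^{1-\xi}(M_v)}.$$

Fix $v$, and abbreviate $\mu=\mu_v^\xi$, $\mu'=\mu_v^{1-\xi}$ and $\nu=\nu_v$. Ambiguity gives $\mu'\ge\theta\nu$. Given $M_v=z$, the probability of $F_{vi}$ is therefore
$$w(z)\le\frac{\nu(z)}{\mu(z)}\le\frac{\mu'(z)}{\theta\mu(z)}.$$
By (P), $w(z)$ is the probability that appears in the definition of exposure. Given $M_v=z$, agent $v$ fails to expose $i$ with probability $1$ if $w(z)\ge\theta$, and with probability $w(z)$ otherwise. In both cases this probability is at most $\min\{1,\theta^{-2}\mu'(z)/\mu(z)\}$. In particular, $\Lambda_i>0$ almost surely on $C_i$, and
$$\mathbb E\Big[1_{\{v\text{ does not expose }i\}}\frac{\mu(M_v)}{\mu'(M_v)}\Big]\le\sum_{z:\mu(z)>0}\mu(z)\min\Big\{\frac{\mu(z)}{\mu'(z)},\theta^{-2}\Big\}.\tag{13}$$

For $u,u'\ge0$, with the left side read as zero when $u=0$, we claim that
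$$u\min\{u/u',\theta^{-2}\}\le2u-u'+4\theta^{-2}\big(\sqrt u-\sqrt{u'}\big)^2.$$
If $u'>0$ and $u\le\theta^{-2}u'$, this follows from the identity
$$u^2/u'=2u-u'+\big(1+\sqrt{u/u'}\big)^2\big(\sqrt u-\sqrt{u'}\big)^2.$$
Otherwise $u'\le u/4$, so $2u-u'\ge0$ and $(\sqrt u-\sqrt{u'})^2\ge u/4$. This proves the claim.

Sum the claim over all $z$. By the triangle inequality and the bound $\|\sqrt P-\sqrt Q\|_2^2\le D(P\|Q)$, the right side of (13) is at most
$$1+4\theta^{-2}\big\|\sqrt\mu-\sqrt{\mu'}\big\|_2^2\le1+8\theta^{-2}\big(D(\nu\|\mu)+D(\nu\|\mu')\big).$$
Multiplying over the independent agents $v\ne i$ and using $\Delta_i\le\tau$ gives
$$\mathbb E[1_{C_i}/\Lambda_i]\le1000\,e^{8\tau/\theta^2}.\tag{14}$$

Finally, Cauchy–Schwarz with (12) and (14) yields
$$\Big(\sum_i\Pr(C_i,\ \hat{\mathbf x}=\mathbf x)\Big)^2\le\sum_i\mathbb E\big[1_{C_i}1_{\{\hat{\mathbf x}=\mathbf x\}}\Lambda_i\big]\cdot\sum_i\mathbb E\big[1_{C_i}/\Lambda_i\big]\le1000\,Ne^{8\tau/\theta^2},$$
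which is (6). ∎
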